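# The Optimal Recall of Constrained Auto-Regressive Decoding on Randomly Sampled Corpora

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative retrieval (GR) model is adapted to a new corpus by masking the tokens that lead to no document. Wu et al. (SIGIR 2025) showed that masking and beam search each cause errors, even for a Bayes-optimal model. They left open how the two interact and what an optimal model looks like.

We answer both questions for recall in their setting, where every possible document enters the corpus independently with probability $p$. Our benchmark is the best decoder of width $B$ that knows the relevance distribution and $p$, may backtrack, and sees the corpus only through the masks of the prefixes it keeps. We prove three results, with upper bounds that do not depend on the vocabulary size, the identifier length or the relevance distribution.

1. An explicit covering formula gives the optimal recall up to a factor $1-O(\sqrt{\log B/B})$. Constrained beam search of the same width attains it, using prefix scores that depend on $p$ and $B$.
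2. The Bayes-optimal model, decoded with a beam $w$ times wider, falls short of the benchmark by $\Theta(1/w)$ in the worst case.
3. The best single model for all $p$, designed for the given widths, falls short by $e^{-\Theta(w)}$ in the worst case.

Amplifying relevance by a fixed power does not produce this improvement, and can lower recall from nearly one to nearly zero. All scores are computed from the true relevance distribution; we do not study how to learn them.

## 1 Introduction

Generative retrieval produces a document identifier (docID) one token at a time [2, 3]. One attraction is that a trained model might serve any collection. The operator supplies the valid docIDs, and the decoder masks everything else.

**Generalization through constraints.** Wu et al. [1] isolate this idea in a clean model. A Bayes-optimal retriever knows the relevance distribution over all possible documents, and the downstream corpus is a random subset of them. They show that masking biases the next-token distribution, and that beam search on marginal probabilities can lose relevant branches. The two effects are analyzed separately. Their paper lists the interaction and the form of an optimal model as unresolved, and suggests looking beyond constrained beam search.

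**The missing benchmark.** A failure example does not tell us what to change. The loss could come from the search algorithm, from the model's scores, or from not knowing which continuations the corpus contains. To separate these causes, we compare with the best *mask decoder*. It has a limited width and the same view of the corpus as beam search, and is otherwise unrestricted.

**Main findings.** Under independent uniform sampling we obtain the following.

(i) **The search algorithm** (Section 4.1). With suitable scores, beam search is asymptotically optimal among mask decoders of the same width $B$, as $B$ grows. The optimal recall is asymptotically the largest relevance mass of a set that has at most $B$ valid prefixes of each length in expectation.

(ii) **The Bayes-optimal model** (Section 4.2). Despite its bias, the masked and renormalized model at width $W$ is within $6B/W$ of every mask decoder of width $B$. This order is tight. Amplification by a fixed power has no comparable guarantee.

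(iii) **One model for all corpus sizes** (Section 4.3). For given $B$ and $W$, one score reduces the gap to $O(2^{-W/(48B)})$ for all $p$ simultaneously. No score that ignores $p$ can do better than exponential decay in $W/B$.

**Contributions.** (i) We characterize recall under constraints and pruning together. (ii) We determine the worst-case price of ignoring the corpus size. To come within $\varepsilon$ of the benchmark, the Bayes-optimal model needs a beam $\Theta(1/\varepsilon)$ times wider, and the best single model needs one $\Theta(\log(1/\varepsilon))$ times wider. (iii) For non-uniform sampling, we show that beam search remains asymptotically optimal when $B$ is much larger than the docID length, but that one score may fail on two domains.

## 2 Related work

**Generative retrieval.** The closest work is [1], whose corpus model we adopt. Zeng et al. [6] reduce harmful pruning with document-level look-ahead scores. Such methods read more of the corpus than its masks and lie outside our benchmark. Zhao et al. [7] fix the generator and study when reassigning docIDs can change the beam's output. Chen et al. [8] bound the survival of a prefix in terms of divergences and score margins.

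**Constrained decoding.** Local masking distorts the conditional distribution, and several samplers aim to correct the distortion [9, 10]. We study recall at a fixed width, which can be close to optimal even when the sampling distribution is biased.

**Beam search.** For a *known* corpus, Zhuo et al. [4] show that beam search is optimal if each prefix is scored by its most relevant document. This is the max-heap score, and [4, 5] give ways to train it. Theorem C.2 shows that it can fail badly when computed over all possible documents and applied to a sampled corpus. Trauger and Tewari [11] study the consistency of decoders for several prediction goals. To our knowledge, the optimal recall on an unseen random corpus has not been characterized before.

**Techniques.** Bounding adaptive policies by a linear program is standard in stochastic optimization [12], as is the asymptotic optimality of priority rules for large systems [13]. Our rounding step uses the vertex argument of Beck and Fiala [14]. Beam search on a random code tree is the M-algorithm of sequential decoding [15]. Nested solutions that serve all parameter values appear in the online median problem [16]. The additional work here lies in removing the dependence on depth and in finding the tight nested construction of Lemma D.1.

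## 3 Preliminaries

**Documents and relevance.** The complete corpus is $\mathcal D=[k]^m$, with $k\ge2$. We fix a query $q$ and write $\mu(d)=\Pr(d\mid q)$. For a prefix or a set of documents, $\mu$ denotes total mass. Prefixes of length $\ell$ form *level* $\ell$, and those of level 1 are called *branches*. All our guarantees hold for each query and can be averaged over queries.

**Downstream corpus and constraints.** Each document enters $\mathcal D^c$ independently with probability $p\in(0,1]$. A prefix is *valid* if a document of $\mathcal D^c$ starts with it. At level $\ell$ this has probability

$$\pi_\ell=1-(1-p)^{k^{m-\ell}}.$$

The *mask* of a prefix is the set of its valid children.

**Mask decoders.** A mask decoder starts by keeping the empty prefix. It sees the mask of every prefix it keeps, and may keep any valid child of a kept prefix. It has *width* $B$ if it keeps at most $B$ prefixes of each level in total. It returns the documents it has kept. It may know $\mu$ and $p$, randomize, backtrack and compute without limit.

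**Recall.** Draw $d\sim\mu$ independently of the corpus. Recall is

$$\Pr[d\text{ is returned}\mid d\in\mathcal D^c]=\frac{\mathbb E\,\mu(\text{output})}{\mathbb E\,\mu(\mathcal D^c)}.$$

Under this conditioning, the law of $d$ given the corpus is the downstream relevance distribution of [1]. We write $\mathrm{OPT}_B(p)$ for the best recall of a mask decoder of width $B$.

**Beam search.** A *score* assigns a number to every prefix, without seeing the corpus. Constrained beam search of width $W$ proceeds level by level and keeps the $W$ highest-scoring valid children of its current beam.

The decoder of [1] also renormalizes: at each step it rescales the conditional probabilities of the valid children to sum to one. If all of them have zero mass, any distribution on them may be used. We call this decoder, run on $\mu$, the *Bayes-optimal decoder*.

**Table 1: Glossary.**

| Symbol | Description |
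|---|---|
| $k,\ m$ | vocabulary size and docID length |
| $p,\ \pi_\ell$ | inclusion probability of a document; probability that a level-$\ell$ prefix is valid |
| $B,\ W,\ w$ | benchmark width, our width, and $w=W/B\ge1$ |
| $N_\ell(Y)$ | number of level-$\ell$ prefixes of a document set $Y$ |
| $h$ | first level $\ell\ge1$ with $\pi_\ell\le1/2$, or $m$ if there is none |

## 4 Theoretical analysis

We first determine the benchmark and then compare models with it. Formal statements and proofs are in the appendices.

### 4.1 Constraints and beam search combine into one load

**The optimal recall.** To retrieve the corpus documents in a set $Y$, a decoder must hold their prefixes. At level $\ell$ there are $N_\ell(Y)$ possible prefixes, and each needs a slot only when it is valid. Define

$$\mathrm{load}_p(Y)=\max_{1\le\ell\le m}\pi_\ell N_\ell(Y),\qquad \Phi_B(p)=\max\{\mu(Y):\mathrm{load}_p(Y)\le B\}.$$

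Theorem B.2 shows that, as $B$ grows,

$$\mathrm{OPT}_B(p)=\Bigl(1\pm O\bigl(\sqrt{\log B/B}\bigr)\Bigr)\,\Phi_B(p), \tag{1}$$

uniformly in $k,m,p,\mu$. Beam search of width $B$ attains this value by giving priority to the prefixes of one fixed set. Backtracking, or adapting to masks seen elsewhere in the tree, gains only a vanishing fraction of recall.

The error in (1) is tight up to the factor $\sqrt{\log B}$. Take $m=1$, $p=1/2$, $k=2B$ and uniform $\mu$. Then $\Phi_B=1$, while $\mathrm{OPT}_B=\mathbb E\min(X,B)/B=1-\Theta(B^{-1/2})$ for $X\sim\mathrm{Binomial}(2B,1/2)$.

**An explicit score.** Sort the children of each level-$(h-1)$ prefix by mass, and cut them into blocks of about $1/\pi_h$. Call the documents under a block a *cell*. A cell holds $O(1)$ corpus documents in expectation.

Now score each prefix by the heaviest cell it meets. This sums relevance within cells and maximizes across them. The score depends on $p$ but not on the width. At any width $W\ge16B$ it achieves $(1-6\sqrt W e^{-W/16})\,\mathrm{OPT}_B(p)$ (Corollary B.4).

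**The cost of unawareness.** The benchmark can be far below what full access to the corpus allows. Let $m=3$ and $p=k^{-2}$, and spread $\mu$ uniformly over $k$ documents in distinct branches. With full access, one result gives recall at least $1-1/k$. By Lemma A.1, every mask decoder has recall at most $B/(k\pi_1)\le2B/k$.

### 4.2 Marginals are safe and amplification is not

For every $\mu$ and $p$, the Bayes-optimal decoder of width $W$ satisfies

$$\text{recall}\ \ge\ \mathrm{OPT}_B(p)-\frac{6B}{W}. \tag{2}$$

Some instances have a gap of at least $B/(8W)$ (Theorem C.1).

The intuition is that a document survives whenever its renormalized probability exceeds $1/W$. A decoder of width $B$ cannot collect much relevance from the documents for which this fails.

One remedy discussed in [1] is *amplification*. We model it by replacing $\mu(d)$ with $\mu(d)^\beta$ for a fixed $\beta>1$; the limit $\beta=\infty$ gives the max-heap. Theorem C.2 gives, for each such $\beta$, instances on which the amplified model has recall $o(1)$ at a width polynomial in $k$. On the same instances, the unamplified model has recall $1-o(1)$ at width one. Amplification favors a branch with one strong document, which is probably absent, over a branch with many weaker ones.

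### 4.3 One model for all corpus sizes

The scores of Section 4.1 need $p$, and the marginals do not. The best score that ignores $p$ is exponentially better than the marginals. For all $\mu$ and $W\ge B$, one score satisfies

$$\text{recall}\ \ge\ \mathrm{OPT}_B(p)-15\cdot2^{-w/48}\qquad\text{for every }p\in(0,1]. \tag{3}$$

Conversely, there are distributions on which every such score has a gap of at least $2^{-16w-3}$ for some $p$ (Theorem D.2).

The cells for different values of $p$ form a chain of nested partitions. We go from the finest partition to the coarsest, carry the selected documents along, and add a cell only when the selected mass is insufficient. There can be arbitrarily many partitions, but each dyadic range of cell masses uses only $O(B)$ slots. Only $O(\log(1/\varepsilon))$ ranges matter for accuracy $\varepsilon$.

Every score we construct is a maximum $\max_d g(d)$ over the documents under a prefix, with $g$ integer-valued. The marginals of the distribution proportional to $(2k^m)^{g(d)}$ respect this order. So the scores are realized by an ordinary auto-regressive model, masked without renormalization.

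### 4.4 Resolution as the governing factor

Wu et al. describe concentration as a trade-off between their two errors. For recall, and up to a constant factor in width, what matters is concentration *across cells*. The corpus size sets the size of a cell. Table 2 shows what it costs to score at the wrong resolution.

**Table 2: Worst-case gap to $\mathrm{OPT}_B(p)$ under uniform sampling.**

| Model | Uses $p$ | Width | Gap |
|---|---|---|---|
| Amplified, fixed $\beta>1$ | no | any fixed $W$ | arbitrarily close to 1 |
| Bayes-optimal | no | $wB$ | $\Theta(1/w)$ |
| Best single model for the given widths | no | $wB$ | $e^{-\Theta(w)}$ |
| Best model for given $p$ and $B$ | yes | $B$ | $O(\sqrt{\log B/B})$ |

## 5 Difficulty of serving several domains

Let each document $d$ now enter the corpus independently with its own probability $p_d$. We call the vector $(p_d)$ a *domain*.

### 5.1 Beam search suffices for a known domain

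For every domain there is a score with which beam search of width $B$ achieves at least

$$1-\sqrt{2\ln(mB)/B}-(m+1)/B$$

times the optimal recall (Theorem E.1). The optimality of beam search therefore extends to non-uniform sampling when $B\gg m$.

### 5.2 Two domains can require two models

The guarantee (3) does not extend. Theorem E.2 gives two domains with the same expected corpus size. In each, a decoder of width one has recall $1-O(1/k)$. Yet any fixed order of the branches needs width at least $k/4$ to reach recall $1/2$ in both. Each domain fills the other's useful branches with irrelevant documents, so no order suits both.

## 6 Limitations

Our benchmark excludes decoders that use subtree counts, look-ahead or a second index. We assume independent sampling and fixed docIDs of equal length. The scores are computed from $\mu$, and we do not show that a network can learn or represent them efficiently.

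In (2) and (3), the wider beam also returns more documents, and we do not analyze their order. The constants are not optimized, so (3) improves on (2) only for large $w$. The lower bounds use large vocabularies, and we report no experiments.

## 7 Conclusion

On a uniformly sampled corpus, constraints and pruning combine into one quantity: the expected number of valid prefixes that a decoder must hold. Suitably scored beam search is asymptotically optimal among decoders that see only masks. With a beam $w$ times wider, the Bayes-optimal model has worst-case gap $\Theta(1/w)$, and the best model that ignores the corpus size has gap $e^{-\Theta(w)}$.

Larger improvements at a given width therefore need better scores or more information about the corpus. Learning the scores, and characterizing decoders with look-ahead, are natural next steps.

# Appendix

## A Two lemmas on mask decoders

Put $\lambda_\ell=-\ln(1-\pi_\ell)$. For $p<1$ we have $\lambda_{\ell+1}=\lambda_\ell/k$. Hence, whenever $b<\ell$ and $\pi_b<1$,

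$$k^{\ell-b}\pi_\ell\le\lambda_b\le\frac{\pi_b}{1-\pi_b}. \tag{4}$$

Let $\sigma_\ell=(k-1)\pi_\ell$. If $h<m$ then $\lambda_h\le\ln2$, so

$$\sigma_{h+i}\le2^{1-i}\quad(i\ge1),\qquad \sum_{\ell>h}\sigma_\ell\le\ln2. \tag{5}$$

We use the following Chernoff bound. If $X$ is a sum of independent indicators with mean at most $M\le W$, then

$$\Pr[X\ge W]\le e^{-(W-M)^2/(2W)}. \tag{6}$$

**Lemma A.1 (Linear relaxation).** *For a mask decoder of width $B$, let $x_v=\Pr[v\text{ kept}\mid v\text{ valid}]$, with $x_\emptyset=1$. Its recall is $\sum_d\mu(d)x_d$, and*

$$0\le x_v\le x_{\mathrm{parent}(v)},\qquad \pi_\ell\sum_{|v|=\ell}x_v\le B\quad(1\le\ell\le m). \tag{7}$$

*Proof.* Fix the decoder's coins and the corpus outside the subtree of $v$. Until it keeps $v$, the decoder sees no mask inside that subtree. The masks it does see depend on the subtree only through the validity of $v$.

So for every descendant $v'$ of $v$, we have $\Pr[v\text{ kept}\mid v'\text{ valid}]=x_v$. Keeping a child requires keeping its parent, which gives monotonicity. The left side of the level constraint is the expected number of kept prefixes. The recall formula is the definition of recall. ∎

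Let $\mathrm{LP}_B$ be the maximum of $\sum_d\mu(d)x_d$ subject to (7). Then $\mathrm{LP}_B\ge\mathrm{OPT}_B$. Also $\mathrm{LP}_B\ge\Phi_B$, by taking the indicator of the prefixes of $Y$. Finally, (7) and the definition of $h$ give

$$\sum_{|u|=h-1}x_u\le2B. \tag{8}$$

For $h=1$ this sum is $x_\emptyset=1$.

**Lemma A.2 (Survival at any depth).** *Suppose that the prefixes with score at least some threshold are exactly the prefixes of a set $Y$, and that $\mathrm{load}_p(Y)\le M\le W$. For each $d\in Y$, beam search of width $W$, with any tie-breaking, satisfies*

$$\Pr[d\text{ is missed}\mid d\in\mathcal D^c]\le6\sqrt W\,e^{-(W-M)^2/(4W)}.$$

*Proof.* We may assume $M\le W-1$, since otherwise the bound exceeds one. Condition on $d\in\mathcal D^c$. Let $E_\ell$ be the event that the prefix of $d$ is dropped at level $\ell$, and let $\delta$ be the right side of (6).

The event $E_\ell$ requires $W$ other valid prefixes of $Y$ at level $\ell$. Their validities are mutually independent, and independent of the conditioning. Thus $\Pr[E_\ell]\le\delta$.

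If $\pi_\ell\ge M/W$, then $N_\ell(Y)\le W$ and $E_\ell$ is impossible. The remaining levels $\ell<h$ have $\ln2<\lambda_\ell<\ln W$, so there are at most $1+\log_2\log_2W$ of them. Together with level $h$, they contribute at most $(2+\log_2\log_2W)\delta\le2\sqrt W\delta$.

For $\ell>h$, a drop also requires some prefix in the previous beam to have two valid children. Given the history, this has probability at most $\sigma_\ell$ for each beam prefix. For the ancestor of $d$, apply a union bound to its other children. For any other prefix, first condition on the position of its first valid child, and then apply the union bound.

Hence $\Pr[E_\ell]\le\min(\delta,W\sigma_\ell)\le\sqrt{\delta W\sigma_\ell}$. By (5), these levels contribute at most $4\sqrt{W\delta}$. The total is at most $6\sqrt{W\delta}$. ∎

## B The optimal recall

**Lemma B.1 (Rounding).** *Let $x$ satisfy (7), let $0<\alpha\le1$ and $1\le a\le b\le m$, and put $D=b-a+1$. There is a set $Y$, consisting of all documents under some level-$b$ prefixes, such that*

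$$\mu(Y)\ge\alpha\sum_d\mu(d)x_d,\qquad \pi_\ell N_\ell(Y)\le\alpha B+D\quad(a\le\ell\le b).$$

*Proof.* Restrict $x$ to levels $a,\dots,b$ and multiply it by $\alpha$. By monotonicity, the objective $\sum_{|v|=b}\mu(v)x_v$ is at least the required mass.

Process the levels $\ell=a,\dots,b$ in order. For each level-$\ell$ prefix $u$ with $x_u>0$, choose a multiplier $t_u\in[0,1/x_u]$, and apply it to $u$ and its descendants. Require the sums $\pi_{\ell'}\sum_{|v|=\ell'}x_v$ to be unchanged for $\ell\le\ell'\le b$.

These are at most $D$ linear equations on a box, and $t\equiv1$ is feasible. Choose a vertex that maximizes the objective. At most $D$ of its coordinates lie strictly between their bounds. After rescaling, at most $D$ values at level $\ell$ therefore lie in $(0,1)$. The support $S_\ell$ at this level satisfies $\pi_\ell|S_\ell|\le\alpha B+D$.

Values remain monotone and at most one within each subtree, so the next step is well defined. Descendants of a zero remain zero, so the ancestors of $S_b$ lie in the sets $S_\ell$. The objective never decreases, and it ends at most $\mu(S_b)$. Let $Y$ be the documents under $S_b$. ∎

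**Theorem B.2 (Optimal recall).** *There is an absolute constant $C$ with the following property. For all $k,m,p,\mu$ and $B\ge2$, put $\gamma=C\sqrt{\ln B/B}$. Some score gives beam search of width $B$ recall at least $(1-\gamma)\mathrm{OPT}_B(p)$. Moreover,*

$$\mathrm{OPT}_B(p)\ge(1-\gamma)\Phi_B(p),\qquad \Phi_B(p)\ge(1-\gamma)\mathrm{OPT}_B(p).$$

*Proof.* By increasing $C$, we may assume that $B$ is large. Put $\eta=2\sqrt{\ln B/B}\le1/4$. Let $a$ be the last level with $\pi_a\ge1-\eta$, or $1$ if there is none. Let $b$ be the first level with $\pi_b\le\eta$, or $m$ if there is none.

Levels strictly between $a$ and $b$ have $\eta<\lambda_\ell<\ln(1/\eta)$. Thus $D=b-a+1=O(\log B)$, and so $D\le\eta B$.

Apply Lemma B.1 to an optimal solution of the linear program, with $\alpha=1-3\eta$. Put $M_0=(1-2\eta)B$. The resulting set satisfies:

- For $a\le\ell\le b$: $\pi_\ell N_\ell\le M_0$.
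- For $\ell<a$: $\pi_\ell N_\ell\le N_a\le M_0/(1-\eta)$.
- For $\ell>b$: $\pi_\ell N_\ell=k^{\ell-b}\pi_\ell N_b\le M_0/(1-\eta)$, by (4).

Hence $\mathrm{load}_p(Y)\le(1-\eta)B$ and $\mu(Y)\ge(1-3\eta)\mathrm{LP}_B$. In particular, $\Phi_B\ge(1-3\eta)\mathrm{LP}_B$.

Give score one to the prefixes of $Y$ and zero to all others. Lemma A.2 bounds the miss probability on $Y$ by $6/\sqrt B$. The recall is therefore at least $(1-3\eta)(1-6/\sqrt B)\mathrm{LP}_B$. All claims follow from $\mathrm{LP}_B\ge\max(\mathrm{OPT}_B,\Phi_B)$. ∎

**Cells.** Fix, for every prefix, an order of its children by decreasing mass. Let $J=2^{\lceil\log_2k\rceil}$. For $\ell\in[m]$ and $j\in\{1,2,4,\dots,J\}$, cut the children of every level-$(\ell-1)$ prefix into consecutive blocks of size $j$. The last block may be shorter. The sets of documents under these blocks form a partition $\mathcal P_{\ell,j}$ of $\mathcal D$.

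Halving $j$ refines the partition, and $\mathcal P_{\ell+1,J}=\mathcal P_{\ell,1}$. So the partitions form a chain, which does not depend on $p$.

Set $\mathcal P(p)=\mathcal P_{h,j}$, where $j$ is the largest allowed value with $j\pi_h\le1$. Then either $j\ge k$ or $j\pi_h>1/2$. Write $G_{\mathcal P}(n)$ for the total mass of the $n$ heaviest cells of $\mathcal P$, or of all cells if there are fewer.

**Lemma B.3 (Cells determine recall).** *We have $\mathrm{OPT}_B(p)\le G_{\mathcal P(p)}(4B)$. Every union of at most $n$ cells of $\mathcal P(p)$ has load at most $2n$.*

*Proof.* Take $x$ from Lemma A.1. The recall is at most $\sum_{|v|=h}\mu(v)x_v$.

For a level-$(h-1)$ prefix $u$ with $x_u>0$, let $t_u=\sum_v x_v/x_u\le k$, where the sum is over its children. Each ratio $x_v/x_u$ is at most one, and the children are sorted. Their contribution is therefore at most $x_u$ times the mass of the first $\lceil t_u/j\rceil$ cells under $u$.

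So the recall is at most a weighted sum of cell masses. The weights lie in $[0,1]$ and total $\sum_ux_u\lceil t_u/j\rceil$. If $j\ge k$, this total is at most $2B$ by (8). Otherwise it is at most $2B+B/(j\pi_h)\le4B$. This proves the first claim.

For a union of at most $n$ cells, $N_\ell\le n$ when $\ell<h$, and $\pi_hN_h\le nj\pi_h\le n$. For $\ell>h$, (4) gives $\pi_\ell N_\ell\le nj\pi_h/(1-\pi_h)\le2n$. ∎

**Corollary B.4 (A score for all widths).** *Order the cells of $\mathcal P(p)$ by decreasing mass. Score each prefix by minus the position of the first cell it meets. For every $W\ge16B$, the recall at width $W$ is at least $(1-6\sqrt We^{-W/16})\mathrm{OPT}_B(p)$.*

*Proof.* Apply Lemma A.2 with $M=W/2$ to the union of the first $4B$ cells, and use Lemma B.3. ∎

## C The Bayes-optimal model and amplification

**Theorem C.1 (The Bayes-optimal decoder).** *For all $k,m,p,\mu$ and $W\ge B$, the Bayes-optimal decoder of width $W$ has recall at least $\mathrm{OPT}_B(p)-6B/W$. For all $W\ge B$, some instance has a gap of at least $B/(8W)$.*

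*Proof.* Fix $d$ with $\mu(d)>0$ and condition on $d\in\mathcal D^c$. Let $v_\ell$ be its level-$\ell$ prefix, and put $t_\ell=\mu(v_\ell)/\mu(v_{\ell-1})$. Its renormalized probability $Q(d)$ satisfies

$$\frac1{Q(d)}=\prod_{\ell=1}^m\Bigl(1+\sum_{s\text{ sibling of }v_\ell}\frac{\mu(s)}{\mu(v_\ell)}\,\mathbb I[s\text{ valid}]\Bigr).$$

The sibling subtrees are disjoint and do not contain $d$, so the factors are independent. Since $\mu(d)=\prod_\ell t_\ell$,

$$\mu(d)\,\mathbb E[1/Q(d)]=\prod_{\ell=1}^m\bigl(t_\ell+\pi_\ell(1-t_\ell)\bigr). \tag{9}$$

Renormalized probabilities sum to one at each level, and do not increase along a path. So $d$ can be dropped only if $Q(d)\le1/W$. By Markov's inequality, its retrieval probability $r_d$ satisfies $1-r_d\le\mathbb E[1/Q(d)]/W$.

Let $x$ belong to any mask decoder of width $B$. Since $x_d-r_d\le x_d(1-r_d)$, its advantage in recall is at most

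$$\frac1W\sum_{d:\,\mu(d)>0}x_d\prod_{\ell=1}^m\bigl(t_\ell+\pi_\ell(1-t_\ell)\bigr).$$

Bound $x_d$ by $x_{v_h}$, the factors with $\ell<h$ by one, and the factor at $h$ by $t_h+\pi_h$. For $\ell>h$, the factor sums to at most $1+\sigma_\ell$ over the children of any prefix. By (5), $\prod_{\ell>h}(1+\sigma_\ell)\le2$. Using (7) and (8), the advantage is at most

$$\frac2W\sum_{|v|=h,\ \mu(v)>0}x_v\Bigl(\frac{\mu(v)}{\mu(\mathrm{parent}(v))}+\pi_h\Bigr)\le\frac2W(2B+B)=\frac{6B}{W}.$$

For tightness, take $m=2$, $p=1$ and $k=8W$. Give each of $B$ branches one document of mass $1/(4W)$. Spread the remaining mass uniformly over all documents in $W$ other branches.

Each of those $W$ branches has mass at least $3/(4W)$, so they fill the first beam. Each document in them has mass at most $1/(Wk)$, so the recall is at most $1/(8W)$. The optimum is at least $B/(4W)$. ∎

**Theorem C.2 (Amplification).** *Fix $\beta\in(1,\infty]$. There are instances with $m=2$ and $k\to\infty$ on which the Bayes-optimal decoder of width one has recall $1-o(1)$, and the following holds. Every beam search that ranks branches by the $\ell_\beta$ norm of their relevance vectors has recall $o(1)$ at all widths up to $k^{(1-1/\beta)/6}$.*

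*Proof.* Let $k=n^3$, $p=n^{-2}$, $a=n^{1/\beta-1}$ and $W_0=\lfloor a^{-1/2}\rfloor=\lfloor k^{(1-1/\beta)/6}\rfloor$. Give each of $W_0$ decoy branches one document of mass $2a$. Their total mass is $\eta=2aW_0=o(1)$. Spread the remaining mass uniformly over $n$ documents in one further branch.

That branch has norm $(1-\eta)a<2a$. At width at most $W_0$, it is kept only if some decoy is invalid. This has probability at most $W_0(1-p)^k\le W_0e^{-n}$. The recall is therefore at most $\eta+W_0e^{-n}=o(1)$.

For large $n$, the same branch has the largest marginal. Given that one of its relevant documents is in the corpus, that document is the only such one with probability at least $1-1/n$. The Bayes-optimal decoder of width one thus has recall at least $(1-\eta)(1-1/n)$. ∎

## D One model for all corpus sizes

**Lemma D.1 (Nested covers).** *Let $\mathcal P_1,\dots,\mathcal P_S$ be partitions of a finite probability space, each refining the previous one. For integers $n\ge1$ and $L\ge0$, there are sets $Y_1\supseteq\dots\supseteq Y_S$ such that $Y_s$ is a union of at most $n(1+3L)$ cells of $\mathcal P_s$, and*

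$$\mu(Y_s)\ge G_{\mathcal P_s}(n)-2^{-L}.$$

*Proof.* Put $\varepsilon=2^{-L}$ and $Y_{S+1}=\emptyset$. For $s=S,\dots,1$, let $A$ start as the family of cells of $\mathcal P_s$ that meet $Y_{s+1}$. While $\mu(A)<G_{\mathcal P_s}(n)-\varepsilon$, add a heaviest cell outside $A$, and call it a *seed*. Let $Y_s$ be the union of the final family. Nesting and the mass bound hold by construction, so it remains to count cells.

Suppose a seed of mass $\theta$ is about to be added. Let $T$ be a family of $n$ heaviest cells of the current partition, or all cells if there are fewer. Then

$$\mu(A\setminus T)+\varepsilon<\mu(T\setminus A)\le n\theta.$$

It follows that $\theta>\varepsilon/n$. It also follows that $A$ has fewer than $3n$ cells of mass greater than $\theta/2$: at most $n$ lie in $T$, and fewer than $2n$ lie outside it.

Every cell of $A$ contains a seed. Fewer than $n$ disjoint cells can contain a seed of mass greater than $1/n$. Assign each other seed to the class $i\in[L]$ for which its mass lies in $(2^{-i}/n,\,2^{1-i}/n]$.

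Fix $i$, and count the cells of $A$ that contain a seed of class $i$. Passing to a coarser partition cannot increase this count. A newly added cell contains no earlier seed, so the count increases only when a seed of class $i$ is added. If that seed has mass $\theta$, every cell already counted has mass greater than $2^{-i}/n\ge\theta/2$. The count was therefore below $3n$, and it never exceeds $3n$. Summing over the classes proves the lemma. ∎

**Theorem D.2 (The price of ignoring the corpus size).** *Let $W\ge B\ge1$ and $w=W/B$.*

1. *For all $k,m,\mu$, there is a score, independent of $p$, with which beam search of width $W$ has recall at least $\mathrm{OPT}_B(p)-15\cdot2^{-w/48}$ for every $p\in(0,1]$.*
2. *There are $k$ and $\mu$, with $m=2$, for which the following holds. Every mask decoder of width $W$ that works level by level and is not told $p$ has recall at most $\mathrm{OPT}_B(p)-2^{-16w-3}$ for some $p$. The decoder may be randomized and may know $\mu$, $B$ and $W$.*

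*Proof of (1).* The claim is trivial for $w<16$. Otherwise, put $n=4B$ and $L=\lfloor(w/16-1)/3\rfloor$. Apply Lemma D.1 to the chain of partitions $\mathcal P_{\ell,j}$.

Let $g(d)$ be the largest $s$ with $d\in Y_s$, or zero if there is none. Score each prefix by the maximum of $g$ over its documents. The prefixes with score at least $s$ are then exactly those of $Y_s$.

Fix $p$, and choose $s$ with $\mathcal P_s=\mathcal P(p)$. Lemmas B.3 and D.1 give

$$\mathrm{load}_p(Y_s)\le8B(1+3L)\le W/2,\qquad \mu(Y_s)\ge\mathrm{OPT}_B(p)-2^{-L}.$$

By Lemma A.2, the gap is at most $2^{-L}+6\sqrt We^{-W/16}$. The first term is at most $3\cdot2^{-w/48}$. The second is at most $12\cdot2^{-W/48}$, as one checks by maximizing the ratio over $W$. Since $W\ge w$, the claim follows.

*Proof of (2).* Put $L=\lceil8w\rceil$. For $i\in[L]$, define

$$j_i=(32L)^i,\qquad p_i=\frac1{8j_i},\qquad a_i=\frac{4^i}{4+4^2+\dots+4^L}.$$

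Create $B$ branches of each type $i$. A branch of type $i$ has $j_i$ documents of mass $a_i/(Bj_i)$ each. All other documents have mass zero. Choose $k\ge\max(BL,j_L)$ so large that $k(1-p_L)^k\le1/24$. At every rate $p_i$, all branches are then valid with probability at least $23/24$. This remains true given that a particular document is present.

At rate $p_i$, a decoder of width $B$ can keep the valid branches of type $i$, and one valid relevant document in each that has one. A present document of type $i$ is the only such document in its branch with probability at least $7/8$. Hence $\mathrm{OPT}_B(p_i)\ge7a_i/8$.

Now consider the decoder that is not told $p$. When all branches are valid, the law of its first beam does not depend on $p$. For some $i$, that beam has at most $W/L\le B/8$ branches of type $i$ in expectation. At rate $p_i$, its recall has three parts.

- Type $i$ contributes at most $(1/8+1/24)a_i$.
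- Lower types have total mass less than $a_i/3$.
- A document of a higher type has mass at most $4a_i/(32LBj_i)$. Lemma A.1 gives $\sum_dx_d\le W/p_i=8Wj_i$. These types therefore contribute at most $wa_i/L\le a_i/8$.

The total is at most $5a_i/8$. The gap is thus at least $a_i/4\ge\frac34\,4^{-L}\ge2^{-16w-3}$. ∎

## E Non-uniform sampling

Here the documents enter independently with probabilities $p_d$. We assume $\sum_d\mu(d)p_d>0$, and write $\pi_v=\Pr[v\text{ valid}]$.

**Theorem E.1 (A known domain).** *For every domain, every $\mu$ and every $B$, some score gives beam search of width $B$ at least $1-\sqrt{2\ln(mB)/B}-(m+1)/B$ times the optimal recall of a mask decoder of width $B$.*

*Proof.* Discard the prefixes with $\pi_v=0$. Replace $\mu$ by the distribution proportional to $\mu(d)p_d$, which is the law of the relevant document given that it is present. The proofs of Lemmas A.1 and B.1 apply unchanged with the level sums $\sum_{|v|=\ell}\pi_vx_v$, since each $\pi_v\le1$.

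Put $\eta=\sqrt{2\ln(mB)/B}$ and $\alpha=1-\eta-m/B$. We may assume $\alpha>0$. Round with $a=1$ and $b=m$. This gives a set $Y$ whose mass is at least $\alpha$ times the optimal recall. At each level, $Y$ has at most $\alpha B+m=(1-\eta)B$ valid prefixes in expectation.

Give priority to the prefixes of $Y$. By (6) and a union bound over levels, a present document of $Y$ is missed with probability at most $me^{-\eta^2B/2}=1/B$. The fraction achieved is at least $\alpha(1-1/B)\ge\alpha-1/B$. ∎

**Theorem E.2 (Two domains).** *For $m=2$ and $k=2n$, there are a distribution $\mu$ and two domains with equal expected corpus size such that the following holds. In each domain, some mask decoder of width one has recall at least $1-1/n$. Beam search of width $W\le n$, with any fixed order of the branches, has recall at most $W/n$ in one of the domains.*

*Proof.* Split the branches into sets $A_1$ and $A_2$ of size $n$. In each branch, designate one relevant document of mass $1/k$ and one irrelevant document. In domain $i$, each relevant document under $A_i$ is included with probability $n^{-2}$. Each designated irrelevant document under the other set is always included. No other document is included.

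A present relevant document is the only one with probability at least $1-1/n$. A decoder that keeps a valid branch of $A_i$ then finds it.

Among the first $2W$ branches of a fixed order, one set has at least $W$ members. By symmetry, suppose it is $A_2$. In domain 1 these branches are always valid, so no later branch is ever kept. At most $W$ of the $n$ branches of $A_1$ can therefore be reached, and the recall is at most $W/n$. ∎
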